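# Convergence rates under multiplicative noise: the sphere is the hardest continuous scale-invariant function, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of what is known about the speed of evolution strategies in noisy environments has been calculated for a single function, the sphere. A linear change of coordinates extends such calculations to convex quadratics. It has been unclear whether they say anything about functions with kinks, narrow valleys, or non-convex level sets.

The present paper considers all continuous scale-invariant functions on $\mathbb R^N$, $N\ge3$, with a unique minimum, under multiplicative noise of strength $s$. A strategy is constructed that uses pairwise comparisons only. It is given upper bounds on $s$, on the initial distance to the optimum, and on a parameter $\kappa$ that measures conditioning and roughness. It is proved that, with high probability and after a delay polynomial in $N$, $s$, and $\ln\kappa$, the strategy converges linearly, spending $\tilde O(s^2N^2+(1+s^2)N\ln\kappa)$ comparisons per halving of the distance. The hidden factor is a power of $\ln(N(1+s)\ln\kappa)$. On the sphere with log-normal noise, every strategy needs $\Omega(s^2N^2+N)$ comparisons per halving. Up to the hidden factor, the sphere is therefore the worst case. This holds at every noise strength if $\kappa$ is polynomial in $N$, and at constant noise strength even if $\kappa$ is exponential in $N$.

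*Keywords:* Evolution strategies; Noise; Scale invariance; Linear convergence; Black-box complexity

## 1. Introduction

Evolution strategies (ES) improve a candidate solution by generating random variations of it and comparing their fitness. They are typically used where the objective function is irregular and its evaluation unreliable. Their quantitative theory, in contrast, rests on a few highly regular model functions. It predicts how performance depends on the dimension of the search space and on the strength of the noise. The value of those predictions depends on how representative the models are.

The principal model is the noisy sphere. Arnold and Beyer [3] have approximated the progress rate of the $(\mu/\mu_I,\lambda)$-ES on it in finite dimension. They found that recombination helps greatly, but that no population size restores the efficiency of the noise-free case. Arnold [2] has studied weighted recombination in the same environment, and Finck et al. [9] have used it to compare ES with other direct search methods. Jebalia et al. [12] have given rigorous conditions for convergence of a $(1+1)$-ES on the sphere under multiplicative noise.

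Arnold and Beyer [3, Section 2.2] defend their choice of model on two grounds. One is that covariance matrix adaptation can turn any convex quadratic into the sphere. The other is that the sphere ceases to be easy once there is noise. This suggests asking just how hard the noisy sphere is. The natural class in which to ask is that of the scale-invariant functions, whose level sets are scaled copies of one another but may otherwise have any shape [19]. No linear transformation turns a typical member into a sphere, and it may have exponentially many narrow valleys. One might expect noise to be far more costly there.

Existing results do not settle the question. In the absence of noise, Akimoto et al. [1] have proved linear convergence of a $(1+1)$-ES on continuously differentiable positively homogeneous functions. Touré et al. [18] have proved linear behavior of recombinative strategies on smooth scale-invariant functions, and Gissler [10] has obtained local convergence to non-degenerate minima. Jamieson et al. [11] treat noisy comparisons, but for smooth, strongly convex functions. The closest work is that of Lee and Valiant [14]. Their cutting plane method minimizes measurable star-convex functions, including stochastic ones, and thus covers functions homogeneous of degree one without any smoothness. It requires function values, and its guarantee is a running time polynomial in $N$ and in the number of digits of accuracy. It does not give a linear rate comparable to that of the sphere.

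The present paper shows that, under multiplicative noise, the shape of the level sets can add very little to the cost of the sphere. Let $s$ bound the noise strength, and let $\kappa$ be the shape parameter defined in Section 2.2. It is finite for every continuous scale-invariant function with a unique minimum. We construct a comparison-based strategy that is given $s$, $\kappa$, and a bound on the initial distance. With high probability, and after a delay polynomial in $N$, $s$, and $\ln\kappa$, it reduces the distance to the optimum at a rate of one factor $\mathrm e$ per

$$T=C\ell^7\left(s^2N^2+(1+s^2)N\ln\kappa\right),\qquad \ell=\ln\big(N(1+s)\ln\kappa\big),\tag{1}$$

comparisons, where $C$ is an absolute constant. On the sphere with log-normal noise, no strategy achieves less than $(s^2N^2+N)/10$. To our knowledge, no earlier result gives the sphere's dependence on dimension and noise, even up to logarithms, for arbitrary non-convex shapes. The strategy is designed for the proof, and no claim is made that the $(\mu/\mu_I,\lambda)$-ES attains (1).

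Two ideas are central. First, if the error of the parent is normally distributed, then by scale invariance a signed combination of a few mutation strengths cancels almost all of the nonlinear dependence of a comparison on that error. The error then remains normal, so the argument can be repeated. Second, informative comparisons always exist. Either comparisons reflect the average of the logarithmic fitness, which gives a signal as strong as on the sphere, or roughness overrides the average, and then the roughness supplies a signal on some finer scale.

Several tools are borrowed. Gaussian smoothing of the logarithm, Gaussians sampled within Gaussians, and separate treatment of very short axes appear in [14]. Testing with large mutations while taking small steps is the principle of rescaled mutations [5]. The signed combination is a Richardson extrapolation, and the update is Kalman's [13]. Conversion of binary into normal observations is known from average-case reductions [6]; ours uses the identity behind the Poisson estimator [4]. The martingale estimate across scales is in the spirit of Chang et al. [7], and the backtracking in that of Feige et al. [8].

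Section 2 describes the strategy, the environment, and the performance measure. Section 3 proves (1). Section 4 gives the lower bound for the sphere, extends the result to functions that are scale-invariant only near the optimum, and discusses limitations. Section 5 concludes.

## 2. Strategy, fitness environment, and performance measure

Section 2.1 defines the strategy, except for a calibration phase that is described along with its analysis. Section 2.2 states the assumptions on fitness and noise, and Section 2.3 the form of the guarantee. Throughout, $N\ge3$, the task is minimization, and $z$, $z'$, and $v$ denote standard normal vectors in $\mathbb R^N$. The density of the one-dimensional centered normal distribution with variance $a$ is written $\phi_a$.

### 2.1. The strategy

A *comparison* of points $y$ and $y'$ evaluates both afresh. It returns $S=1$ if $y$ is perceived as worse and $S=-1$ if it is perceived as better. Ties are broken by a fair coin.

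The strategy has integer parameters $d$ and $K$. It uses nodes $t_0,\dots,t_d\in(0,1/2]$ and real weights $a_0,\dots,a_d$ such that

$$\sum_i a_iP(t_i)=P'(0)\ \text{ for all polynomials $P$ of degree at most $d$},\qquad \alpha:=\sum_i|a_i|\le5d^2.\tag{2}$$

A *probe* is a triple $(x,x',D)$ of two vectors and an $N\times N$ matrix. The calibration phase is executed once. It produces a *schedule*, which consists of a probe and a vector $\tilde h_j$ with $\|\tilde h_j\|\le1$ for each $j=0,\dots,k-1$. The schedule determines invertible matrices

$$A_0=I,\qquad A_{j+1}=A_j\left(I-\frac{\tilde h_j\tilde h_j^{\mathrm T}}{1+\|\tilde h_j\|^2}\right)^{1/2}.\tag{3}$$

The search is organized in generations, runs, and rounds.

A *generation* takes a parent $m$, a mutation strength $\sigma$, a matrix $A$, and a probe, and returns a number $X$. It draws a Poisson variate $J$ with mean $\lambda=16d\alpha^2$. If $J>8\lambda$, it returns $X=0$. Otherwise it repeats the following steps independently for $l=1,\dots,J$.

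1. Choose an index $i$ with probability $|a_i|/\alpha$, and draw independent $z$ and $z'$.
2. Compare the offspring
$$y=m+\frac{\sigma}{t_i}A\left(x+Dz'+\sqrt{1-t_i^2}\,z\right)\tag{4}$$
with the offspring $y'$ obtained by replacing $x$ with $x'$. Let $S$ be the outcome.
3. Draw a number $w_l$ from the density $\big(1+\operatorname{sgn}(a_i)S\,[w/\sqrt{2d}]\big)\phi_1(w)$, where $[\cdot]$ denotes clipping to $[-1,1]$.

With an independent standard normal number $w_0$, the generation returns
$$X=\frac{w_1+\dots+w_J+\sqrt{8\lambda-J}\,w_0}{\sqrt{8\lambda}}.$$

A *run* from $(m,\sigma)$ draws $\sigma'=\mathrm e^\zeta\sigma$, with $\zeta$ uniform on $[0,1]$, and sets $m_0=m+\sigma'z$. For $j=0,\dots,k-1$ it performs a generation with $m_j$, $\sigma'$, $A_j$, and the $j$th probe, obtains $X_j$, and sets

$$m_{j+1}=m_j-\frac{\sigma'X_j}{1+\|\tilde h_j\|^2}A_j\tilde h_j.\tag{5}$$

Its result is $m_k$.

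A *round* performs two independent runs from the current state $(m,\sigma)$, with results $y$ and $y'$. It is *accepted* if $\|y-y'\|\le\sigma/K^2$ and $\|y-m\|\le\sigma$. The next state is $(y,\sigma/K)$ if the round is accepted and $(m,K\sigma)$ otherwise. Rounds are repeated indefinitely. The first starts from $(m^{(0)},100R)$, where $m^{(0)}$ is a given point within distance $R$ of the optimum.

### 2.2. The fitness environment

Let $r:\mathbb R^N\to[0,\infty)$ be continuous, positive away from the origin, and such that $r(cy)=c\,r(y)$ for all $c>0$. The ideal fitness of a point $y$ is $f(y)=\Theta(r(y-\hat x))$, where $\Theta$ is strictly increasing. None of $r$, $\Theta$, and $\hat x$ is known. By a theorem of Touré et al. [19], every continuous function that is scale-invariant about its unique minimum has this form. The sphere is the case $r(y)=\|y\|$.

Write $g=\ln r$, and normalize $r$ to have minimum 1 on the unit sphere. The *shape parameter* is any number $\kappa\ge100N$ such that, for all $y\ne0$,

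$$r(y)\le\kappa\|y\|,\qquad\text{and}\qquad |g(y)-g(y')|\le\frac1{100N}\ \text{ whenever }\ \|y-y'\|\le\frac{\|y\|}{\kappa}.\tag{6}$$

Such a number exists by uniform continuity. If $r$ has Lipschitz constant $\Lambda$, then $\kappa=101N\Lambda$ will do. For a convex quadratic, $\Lambda$ is the square root of the condition number.

Regarding the noise, we assume that, given the past, the outcome of a comparison has mean

$$\mathrm E[S]=\Psi\big(g(y-\hat x)-g(y'-\hat x)\big).\tag{7}$$

Here $\Psi$ is an unknown odd, non-decreasing function with

$$\Psi(t)\ge\frac{t}{12s}\qquad\text{for }0\le t\le\min(s,1).\tag{8}$$

We call $s>0$ the *noise strength*. Condition (8) remains true when $s$ is increased. The strategy evaluates $\hat x$ itself with probability zero.

This covers every positive noise factor. Suppose the perceived fitness is $\Theta(\mathrm e^\xi r(y-\hat x))$, with an independent copy of $\xi$ for each evaluation, and $\mathrm P(|\xi|\le s)\ge1/2$. Then (7) holds with $\Psi(t)=\mathrm E\operatorname{sgn}(t+\xi-\xi')$, which for $t>0$ is at least $\mathrm P(|\xi-\xi'|<t)$. For $t\le s$, cover $[-s,s]$ by at most $3s/t$ disjoint half-open intervals of length $t$. By the Cauchy–Schwarz inequality, $\xi$ and $\xi'$ fall into the same one with probability at least $t/(12s)$. No moments of $\xi$ are needed. If $\xi$ is normal with mean zero and variance $s^2$, we speak of *log-normal noise*.

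Normal fitness noise as in [3] is covered too, provided its standard deviation is proportional to the fitness of the point evaluated. Let $f=r^2$ be perceived as $f\cdot(1+2sz_\varepsilon)$, with $z_\varepsilon$ standard normal. Then
$$\Psi(t)=2\Phi\left(\frac{\sinh t}{s\sqrt{2\cosh2t}}\right)-1,$$
where $\Phi$ is the normal distribution function. The argument of $\Phi$ is odd, increasing, and at least $t/(3s)$ on $[0,1]$, which gives (8). The normalized noise strength of [3] corresponds to $\sigma_\varepsilon^*=sN$.

### 2.3. Measuring performance

Let $m^{(n)}$ be the point $m$ of the current state after $n$ comparisons, calibration included. We seek guarantees of the form

$$\|m^{(n)}-\hat x\|\le R\exp\left(-\frac{n-n_0}{T}\right)\qquad\text{for all }n\ge n_0.\tag{9}$$

We call $T$ the *cost* and $n_0$ the *delay*. As a comparison takes two evaluations, cost $T$ corresponds to an efficiency of $N/(2T)$ in the normalization of [3].

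## 3. Performance

The analysis has four steps. Section 3.1 shows that a generation yields an almost exactly linear, normally distributed measurement of the parent's error. Section 3.2 shows how to find a probe for which that measurement is informative. Section 3.3 assembles the schedule, and Section 3.4 analyzes the sequence of rounds.

We take $\hat x=0$. We also assume $s\ge N^{-1/2}$, since raising $s$ to that value changes (1) by at most a constant factor. The letter $C$ denotes absolute constants that may differ between occurrences. Put $L=\ln\kappa$ and $Q=N(1+s)L$, so that $\ell=\ln Q$, and define

$$\begin{gathered}\rho=\min(s,1),\qquad \delta=\frac{\rho}{32},\qquad \psi=\frac{\delta}{12s},\\ K=\big\lceil(\kappa(1+s))^{C_0}\big\rceil,\qquad \gamma^{-2}=C_1\frac{\delta^2N+\ell\ln K}{\psi^2}.\end{gathered}\tag{10}$$

The absolute constants $C_0$ and $C_1$ are chosen sufficiently large. By (8), $\Psi(\delta)\ge\psi$. Each of $\delta$, $\psi$, and $1/L$ is at least $Q^{-C}$, with $C$ independent of $C_0$ and $C_1$. On the other hand, $K\ge\max(\kappa^{C_0},Q^{C_0/2})$. This justifies every inequality below that is said to hold because $K$ is large. In particular, $K\ge10^7$.

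We repeatedly use the fact that the total variation distance between two normal distributions with identity covariance is at most the distance between their means.

### 3.1. Linearizing the response

Given an invertible matrix $A$, the *response* $\chi$ and the *signal* $h$ of a probe $(x,x',D)$ are

$$\chi(v)=\mathrm E_{z'}\,\Psi\big(g(A(x+Dz'+v))-g(A(x'+Dz'+v))\big),\qquad h=\mathrm E[v\,\chi(v)].\tag{11}$$

Since $|\chi|\le1$, we have $\|h\|\le1$. Neither quantity changes when $A$ is multiplied by a positive number.

**Lemma 1.** *For every $d\ge1$ there are nodes and weights that satisfy (2).*

**Proof.** Begin with $t_i=(1-\cos(i\pi/d))/4$, and let $a_i$ be the derivative at zero of the $i$th Lagrange polynomial for these nodes. The first condition in (2) then holds. As all nodes are non-negative, $a_i$ has sign $(-1)^{i-1}$. Let $P$ be the Chebyshev polynomial of degree $d$ evaluated at $1-4t$. Then $P(t_i)=(-1)^i$, so $\sum_i|a_i|=|P'(0)|=4d^2$. Finally, move $t_0$ slightly to the right of zero and recompute the weights, which depend continuously on the nodes. $\square$

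**Lemma 2.** *Consider a generation with parent $m=\sigma Au$. Let $\varepsilon(u)$ be the total variation distance between the law of $X$ and the normal law with mean $\langle h,u\rangle$ and variance 1. If $u$ is standard normal, then $\mathrm E\,\varepsilon(u)\le Cd^52^{-d}$.*

**Proof.** The offspring (4) equals
$$\frac{\sigma}{t_i}A\left(x+Dz'+t_iu+\sqrt{1-t_i^2}\,z\right),$$
and the factor $\sigma/t_i$ cancels in (7). Let $\chi=\sum_{n\ge0}\chi_n$ be the orthogonal decomposition into Hermite components of degree $n$, in which $\chi_1(u)=\langle h,u\rangle$. By Mehler's formula [15, Chapter 11],
$$\mathrm E[S\mid u,i]=\mathrm E_z\,\chi\left(t_iu+\sqrt{1-t_i^2}\,z\right)=\sum_nt_i^n\chi_n(u).$$
Put $b=b(u)=\mathrm E[\operatorname{sgn}(a_i)S\mid u]$. By (2),
$$\alpha b(u)-\langle h,u\rangle=\sum_{n>d}\Big(\sum_ia_it_i^n\Big)\chi_n(u).$$
The $L^2$ norm of the right-hand side is at most $\alpha2^{-d}$. It therefore suffices to compare $X$, for fixed $u$, with a normal variate of mean $\alpha b$ and variance 1.

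Put $b'=b/\sqrt{2d}$, and let $\partial$ denote differentiation. The $w_l$ are independent with density $(1+b[w/\sqrt{2d}])\phi_1(w)$. This density is within $L^1$ distance $\mathrm e^{-d}$ of the function $(1+b'w)\phi_1(w)=(1-b'\partial)\phi_1(w)$. Hence, given $J\le8\lambda$, the density of $\sqrt{8\lambda}\,X$ is within $L^1$ distance $(1+\mathrm e^{-d})^{8\lambda}-1$ of
$$F_J=(1-b'\partial)^J\phi_{8\lambda}.$$

For $J>8\lambda$, the function $F_J$ is the $J$-fold convolution power of $(1-b'\partial)\phi_{8\lambda/J}$. The $L^1$ norm of that factor is at most $\sqrt{1+J/(8\lambda)}\le\sqrt{J/(4\lambda)}$. The Poisson probabilities satisfy $p_J\le(\mathrm e\lambda/J)^J$. Thus both $p_J$ and $p_J\|F_J\|_1$ are at most $2^{-J}$ for $J>8\lambda$.

Consequently $\sum_Jp_JF_J$ converges in $L^1$. Its Fourier transform is that of $\phi_{8\lambda}$ multiplied by
$$\sum_Jp_J(1+\mathrm ib'\omega)^J=\mathrm e^{\mathrm i\lambda b'\omega}.$$
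It is therefore exactly the normal density with mean $\lambda b'$ and variance $8\lambda$. Since $\lambda b'/\sqrt{8\lambda}=\alpha b$, the distance to be bounded is at most $(1+\mathrm e^{-d})^{8\lambda}-1+2^{2-8\lambda}$.

We have $d\le8\lambda\le3200d^5$. If $8\lambda\mathrm e^{-d}\le1$, the last bound is at most $Cd^52^{-d}$. Otherwise the assertion is trivial. $\square$

### 3.2. Finding an informative probe

Fix an invertible matrix $A$, normalized to have operator norm 1. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors with singular values at least $1/K$. Call a probe *informative* if $\|\Pi h\|\ge\gamma$. Information about the remaining directions is of no use, as the error in those directions is negligible already.

Signals can be estimated although the optimum is unknown. Compare $m^{(0)}+\Lambda A(x+Dz'+v)$ with the corresponding point for $x'$. Then $\mathrm E[S\mid v]=\chi(v+o)$, where $o=A^{-1}m^{(0)}/\Lambda$. The function $o\mapsto\mathrm E\chi(v+o)$ has gradient $\mathrm E[v\chi(v+o)]$, of norm at most 1, and a Hessian of norm at most $\sqrt2$. With $\Lambda=4R\|A^{-1}\|/\varepsilon$, the variates $S$ and $Sv$ therefore estimate $\mathrm E\chi(v)$ and $h$ with bias at most $\varepsilon/2$. Their coordinates are sub-Gaussian. Averaging over $CN\varepsilon^{-2}\ln(N/\beta')$ comparisons gives errors of at most $\varepsilon$, except with probability $\beta'$.

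Define
$$\bar g(x)=\mathrm E\,g(A(x+v)),\qquad \bar S(x,x')=\mathrm E\,\Psi\big(g(A(x+v))-g(A(x'+v))\big).$$
The function $\bar S$ is antisymmetric. It is the mean response of the probe $(x,x',0)$ and so can be estimated. The function $\bar g$ is used in the analysis only. Let $e_1$ be a unit right singular vector of $A$ with singular value 1.

**Lemma 3.** *Let $w$ be a random vector such that $\langle e_1,w\rangle$ is normal with variance 1.*

(a) *If $\mathrm E\|w\|^2\le N$, then for every $x$ the $L^2$ norm of $g(A(x+w))-\ln(1+\|Ax\|)$ is at most $2L$. In particular,*
$$\big|\bar g(x)-\ln(1+\|Ax\|)\big|\le2L.\tag{12}$$

(b) *If $\mathrm E\|A(w-w')\|^2\le2N/K^2$, then $\mathrm P(|g(Aw)-g(Aw')|>\delta/2)\le2K^{-1/2}$.*

**Proof.** Put $y=A(x+w)$. Since $\|y\|\ge|\langle e_1,x+w\rangle|$, we have $\mathrm P(\|y\|\le t)\le t$ for all $t>0$. The triangle inequality gives
$$\|y\|\le(1+\|Ax\|)(1+\|w\|),\qquad 1+\|Ax\|\le(1+\|y\|)(1+\|w\|).$$
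Together with $\|y\|\le r(y)\le\kappa\|y\|$, this yields
$$\big|g(y)-\ln(1+\|Ax\|)\big|\le L+\ln(1+\|w\|)+\ln(1+1/\|y\|).$$
The last two terms have $L^2$ norms of at most $1+\frac12\ln N$ and $3$, respectively. As $\kappa\ge100N$, part (a) follows.

For (b), note that $\delta/2\ge1/(100N)$. By (6), the event in question requires $\|Aw\|\le K^{-1/2}$ or $\|A(w-w')\|>K^{-1/2}/\kappa$. Its probability is at most $K^{-1/2}+2N\kappa^2/K$, which is at most $2K^{-1/2}$ because $K$ is large. $\square$

Call a pair $(x,x')$ *deceptive* if
$$\bar g(x)-\bar g(x')\ge3\delta\qquad\text{and}\qquad\bar S(x,x')\le\psi/2.$$
For such a pair, $x$ is worse on average, but comparisons fail to show it clearly. A *random refinement* of a pair is obtained by drawing $\ln\tau$ uniformly from $[-\ln K,0]$, setting $b=\sqrt{1-\tau^2}\,\Pi z$, and forming the probe
$$\left(\frac{x+b}{\tau},\ \frac{x'+b}{\tau},\ \sqrt{\tau^{-2}-1}\,(I-\Pi)\right).$$

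**Lemma 4.** *A random refinement of a deceptive pair is informative with probability at least $Q^{-C}$.*

**Proof.** Put $G(v)=g(A(x+v))-g(A(x'+v))$ and $E_\tau=\tau\Pi+(I-\Pi)$. Multiplying the arguments of $g$ in (11) by $\tau$ shows that the signal $h(\tau,b)$ of the refinement satisfies
$$\Pi h(\tau,b)=\mathrm E_z\big[\Pi z\;\Psi(G(b+E_\tau z))\big].$$

Let $B_t$ be a standard Brownian motion in the range of $\Pi$. Write $\tau=\sqrt{1-t}$ and $t_*=1-K^{-2}$, and define
$$M_t=\mathrm E_z\,\Psi(G(B_t+E_\tau z)),\qquad 0\le t\le t_*.$$
This is a bounded solution of the backward heat equation, evaluated along $B_t$. Its spatial gradient is $\Pi h(\tau,B_t)/\tau$. Hence $M_0=\bar S(x,x')\le\psi/2$ and, by Itô's formula,

$$M_{t_*}-M_0=\int_0^{t_*}\frac{\langle\Pi h(\tau,B_t),\mathrm dB_t\rangle}{\tau},\qquad\text{where}\quad\int_0^{t_*}\frac{\mathrm dt}{\tau^2}=2\ln K.\tag{13}$$

We first show that this increment is not too rarely large. By Lemma 3(a), $G(v)$ has standard deviation at most $4L$. Its mean is at least $3\delta$. Cantelli's inequality gives
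$$\mathrm P(G(v)\ge2\delta)\ge p:=\frac{\delta^2}{17L^2}.$$

Realize $v$ as $B_{t_*}+E_{1/K}z$, and let $v'=B_{t_*}+E_{1/K}z'$ with an independent $z'$. Since $\|AE_{1/K}\|\le1/K$, Lemma 3(b) applies to both terms of $G$. Thus $|G(v)-G(v')|>\delta$ has probability at most $4K^{-1/2}$.

Let $q=\mathrm P(G(v')<\delta\mid B_{t_*})$. By conditional independence, $\mathrm E[q\,\mathbf 1_{\{G(v)\ge2\delta\}}]\le4K^{-1/2}$. Because $K$ is large,
$$\mathrm P\big(G(v)\ge2\delta,\ q>\psi/8\big)\le\frac{32K^{-1/2}}{\psi}\le\frac p2.$$
Therefore $q\le\psi/8$ with probability at least $p/2$. On that event $M_{t_*}\ge\psi-2q\ge3\psi/4$, and the increment in (13) is at least $\psi/4$.

Now split the stochastic integral according to whether $\|\Pi h\|<\gamma$ or not. The first part has quadratic variation at most $2\gamma^2\ln K$. A continuous martingale that starts at zero and has quadratic variation at most $V$ reaches a level $a>0$ with probability at most $\exp(-a^2/(2V))$ [16, Chapter IV]. So the first part reaches $\psi/8$ with probability at most
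$$\exp\left(-\frac{\psi^2}{256\gamma^2\ln K}\right)\le Q^{-C_1/256}\le\frac p4,$$
provided that $C_1$ is large.

The second part is thus at least $\psi/8$ with probability at least $p/4$, and its second moment is at least $p\psi^2/256$. By the Itô isometry and $\|h\|\le1$, that second moment is at most $2\ln K$ times the probability that a random refinement is informative. This probability is therefore at least $p\psi^2/(512\ln K)\ge Q^{-C}$. $\square$

Deceptive pairs thus lead to informative probes. In their absence, a search along a line does. The following procedure, which we call a *trial*, provides for both cases.

1. Draw $z$. Put $\Delta=-\rho\,\Pi z$ and $x_i=(1+\rho)\Pi z+i\Delta$ for $i=0,\dots,K$.
2. Start with $i_-=1$ and $i_+=K$. While $i_+-i_->1$, let $i=\lfloor(i_-+i_+)/2\rfloor$ and estimate $\bar S(x_0,x_i)$. Set $i_-=i$ if the estimate is at least $3\psi/8$, and $i_+=i$ otherwise. Use enough comparisons that, with probability at least $1/2$, all estimates are accurate to within $\psi/8$.
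3. Return one of four probes, chosen with equal probabilities. The first is $(x_0+\omega\Delta,\ x_{i_-}+\omega\Delta,\ 0)$, with $\omega$ uniform on $[0,1]$. The others are random refinements of $(x_0,x_1)$, $(x_0,x_{i_+})$, and $(x_{i_+},x_1)$.

**Lemma 5.** *A trial takes at most $Q^C$ comparisons and returns an informative probe with probability at least $Q^{-C}$.*

**Proof.** At most $\lceil\log_2K\rceil$ estimates are made, which gives the first claim.

For $c>0$, the vector $c\,\Pi z+v$ has the law of $\sqrt{1+c^2}\,v_c$, where $v_c=\Pi v+(I-\Pi)v/\sqrt{1+c^2}$. By homogeneity,
$$\mathrm E\,\bar g(c\,\Pi z)=\tfrac12\ln(1+c^2)+\mathrm E\,g(Av_c).$$
By both parts of Lemma 3 and the Cauchy–Schwarz inequality, any two values of the last term differ by at most $\delta/2+4L(2K^{-1/2})^{1/2}$. This is at most $\delta$ because $K$ is large. Hence, whatever the shape of the function,
$$\mathrm E[\bar g(x_0)-\bar g(x_1)]\ge\tfrac12\ln(1+\rho+\rho^2/2)-\delta\ge\rho/4-\delta=7\delta.$$
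By (12), the difference never exceeds $5L$. It is therefore at least $6\delta$ with probability at least $\delta/(5L)$.

Gaussian concentration and the bound $\mathrm P(\|A\Pi z\|\le t)\le t$ now show that, with probability at least $\delta/(10L)$,
$$\bar g(x_0)-\bar g(x_1)\ge6\delta,\qquad\|z\|\le\sqrt N+C\sqrt\ell,\qquad\|A\Pi z\|\ge K^{-1/2}.$$
Assume that this holds and that all estimates are accurate. Then $\|Ax_K\|\ge\rho\sqrt K/2$. Because $K$ is large, (12) gives
$$\bar g(x_K)-\bar g(x_1)\ge\ln(\rho\sqrt K/2)-\ln(1+\|z\|)-4L\ge3\delta.$$

If one of the three pairs in step 3 is deceptive, Lemma 4 finishes the proof. Suppose that none is.

Then $\bar S(x_0,x_{i_-})\ge\psi/4$. For $i_-=1$ this holds because $(x_0,x_1)$ is not deceptive, and otherwise it follows from step 2.

Next, $\bar g(x_{i_+})-\bar g(x_1)\ge3\delta$. For $i_+=K$ this has just been shown. Otherwise step 2 gives $\bar S(x_0,x_{i_+})<\psi/2$. That pair is not deceptive, so $\bar g(x_0)-\bar g(x_{i_+})<3\delta$, and the claim follows. Since $(x_{i_+},x_1)$ is not deceptive either, $\bar S(x_1,x_{i_+})<-\psi/2$.

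As $i_+=i_-+1$, the function $\omega\mapsto\bar S(x_0+\omega\Delta,x_{i_-}+\omega\Delta)$ drops by at least $3\psi/4$ on $[0,1]$. Its derivative is $\langle h_\omega,\Delta\rangle$, where $h_\omega$ is the signal of the first probe in step 3. Since $\Delta=\Pi\Delta$,
$$\int_0^1\|\Pi h_\omega\|\,\mathrm d\omega\ge\frac{3\psi}{4\|\Delta\|}\ge\frac{3\psi}{128\,\delta(\sqrt N+C\sqrt\ell)}\ge2\gamma,$$
provided that $C_1$ is large. As $\|h_\omega\|\le1$, that probe is informative with probability at least $\gamma\ge Q^{-C}$. $\square$

### 3.3. Computing the schedule

Let $\beta\in(0,1/2]$ be the admissible probability of failure, and put
$$k_0=\lceil144\,\gamma^{-2}N\ln K\rceil\le Q^C,\qquad\varepsilon_0=\frac1{1000k_0}\le\frac\gamma2.$$
Choose $d\le C\ell$ such that the bound in Lemma 2 is at most $\varepsilon_0$.

The *calibration* proceeds as follows for $j=0,1,\dots$. If $\|A_j\|\le K^{-3}$, it stops with $k=j$. Otherwise it performs $\lceil Q^C\ln(4k_0/\beta)\rceil$ independent trials for the matrix $A_j/\|A_j\|$. It estimates the signals of the resulting probes to within $\varepsilon_0$ and projects the estimates onto the unit ball, which does not increase their errors. It retains the probe whose estimate $\tilde h_j$ maximizes $\|\Pi\tilde h_j\|$, and computes $A_{j+1}$ from (3). After $k_0$ steps it stops in any case.

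**Lemma 6.** *The calibration can be carried out with at most $(Q\ln(2/\beta))^C$ comparisons so that, with probability at least $1-\beta/2$, we have $\|A_k\|\le K^{-3}$ and every $\tilde h_j$ is within $\varepsilon_0$ of the signal of its probe.*

**Proof.** By Lemma 5, a step fails to produce an informative probe with probability at most $\beta/(4k_0)$. The stated number of comparisons suffices to make all signal estimates accurate, except with total probability $\beta/4$. Outside of these events, $\|\Pi\tilde h_j\|\ge\gamma/2$ at every step.

Consider the potential
$$U_j=\ln\det\big(A_jA_j^{\mathrm T}+K^{-8}I\big).$$
By (3) and the matrix determinant lemma,
$$U_{j+1}-U_j=\ln\left(1-\frac{\tilde h_j^{\mathrm T}P_j\tilde h_j}{1+\|\tilde h_j\|^2}\right),\qquad P_j=A_j^{\mathrm T}\big(A_jA_j^{\mathrm T}+K^{-8}I\big)^{-1}A_j.$$
A right singular vector of $A_j$ with singular value $a$ is an eigenvector of $P_j$ with eigenvalue $a^2/(a^2+K^{-8})$. While $\|A_j\|>K^{-3}$, those in the range of $\Pi$ have $a\ge K^{-4}$, so $P_j\succeq\Pi/2$. Each step therefore lowers the potential by at least $\gamma^2/16$.

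The potential starts below $N\ln2$ and never falls below $-8N\ln K$. Hence $\|A_j\|\le K^{-3}$ is reached in fewer than $k_0$ steps. $\square$

From here on, a schedule with the properties in Lemma 6 is fixed. By scale invariance, it can be reused in every round.

**Lemma 7.** *If $\|m\|\le\sigma/100$, the result of a run from $(m,\sigma)$ has norm at most $\sigma/(2K^2)$ with probability at least $0.97$.*

**Proof.** Condition on $\sigma'$ and write $m_j=\sigma'A_ju_j$. Consider an idealized run in which $u_0$ is standard normal and $X_j$ equals $\langle\tilde h_j,u_j\rangle$ plus an independent standard normal number. If $u_j$ is standard normal, then
$$u_j-\frac{X_j\tilde h_j}{1+\|\tilde h_j\|^2}\quad\text{is centered normal with covariance}\quad I-\frac{\tilde h_j\tilde h_j^{\mathrm T}}{1+\|\tilde h_j\|^2}.$$
By (3) and (5), $u_{j+1}$ is then standard normal as well. The idealized result has norm at most $\mathrm e\sigma K^{-3}\|u_k\|$. Because $K$ is large, this exceeds $\sigma/(2K^2)$ with probability at most $0.01$.

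Turn the actual run into the idealized one by replacing first the law of $u_0$, and then the generations one at a time in their natural order. The first replacement changes the law of the result by at most $\|m\|/\sigma'\le0.01$ in total variation. When generation $j$ is replaced, its input $u_j$ is exactly standard normal. By Lemmas 2 and 6, that replacement costs at most $2\varepsilon_0$. The failure probability is thus at most $0.02+2k_0\varepsilon_0<0.03$. $\square$

### 3.4. Adapting the mutation strength

Some runs fail, and the strategy may then be left with a mutation strength far smaller than its distance to the optimum. Lemma 7 says nothing in that situation. However, symmetry prevents independent runs from agreeing on a wrong point.

**Lemma 8.** *From any state $(m,\sigma)$, the probability that a round is accepted with $\|y\|>\sigma/(100K)$ is at most $0.02$.*

**Proof.** Let $\mu$ be the law of the result of a run, and put $H=1+\|m\|/\sigma$. For $c\ge1$, the laws of $(m_0,\sigma')$ and $(cm_0,c\sigma')$ are within total variation distance
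$$\ln c+(c-1)\|m\|/\sigma\le(c-1)H.$$
The first term accounts for the shift of the uniform variate $\ln\sigma'$. The second accounts for the shift of the mean of $m_0$ at a given mutation strength.

By (4), (5), and (7), multiplying both $m_0$ and $\sigma'$ by $c$ multiplies the result by $c$ in distribution. Hence, for every Borel set $B$,
$$\mu(B)\le\mu(cB)+(c-1)H.$$

Condition on the first result $y$, and suppose that $\|y-m\|\le\sigma$ and $\|y\|>\sigma/(100K)$. Then $H\le2+\|y\|/\sigma\le201K\|y\|/\sigma$. Let $B$ be the closed ball of radius $\sigma/K^2$ about $y$, and put $c_i=1+10^{-4}i/H$ for $i=1,\dots,100$.

The balls $c_iB$ have radii of at most $1.01\,\sigma/K^2$, and their centers are at least $10^{-4}\sigma/(201K)$ apart. Since $K\ge10^7$, they are disjoint. One of them therefore has measure at most $0.01$, and it follows that $\mu(B)\le0.02$. Acceptance requires the independent second result to lie in $B$. $\square$

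This leads to the main result.

**Theorem 1.** *Let $N\ge3$ and $\beta\in(0,1/2]$. Consider any fitness environment as in Section 2.2, with shape parameter $\kappa$ and noise strength $s$, and let $\|m^{(0)}-\hat x\|\le R$. The strategy, which depends only on $N$, $s$, $\kappa$, $\beta$, $m^{(0)}$, and $R$, satisfies (9) with probability at least $1-\beta$, where*
$$T=C\ell^7\left(s^2N^2+(1+s^2)N\ln\kappa\right),\qquad n_0=\big(N(1+s)\ln\kappa\cdot\ln(2/\beta)\big)^C.$$
*Here $\ell=\ln(N(1+s)\ln\kappa)$, and $C$ is an absolute constant.*

**Proof.** For a state $(m,\sigma)$, let $\nu$ be the least non-negative integer with $100\|m\|\le K^\nu\sigma$, and put
$$V=\log_K\frac{\sigma}{100R}+2\nu.$$
Initially $V=0$, and always $\|m\|\le RK^V$. A round changes $V$ as follows.

- A rejection changes $V$ by $-1$ if $\nu\ge1$, and by $+1$ if $\nu=0$.
- An acceptance with $\|y\|\le\sigma/(100K)$ leads to $\nu=0$ and lowers $V$ by at least 1.
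- Any acceptance has $100\|y\|\le(K^\nu+100)\sigma\le K^{\nu+2}\cdot\sigma/K$. It raises $V$ by at most 3.

If $\nu=0$, Lemma 7 applied to both runs shows that the second case occurs with probability at least $0.94$. If $\nu\ge1$, Lemma 8 shows that one of the first two cases occurs with probability at least $0.98$. So from every state, $V$ falls by at least 1 with probability at least $0.94$, and it never rises by more than 3.

Let $V_i$ be the value after $i$ rounds. Since $0.9\,\mathrm e^{-0.05}+0.1\,\mathrm e^{0.35}<1$, the sequence $\exp((V_i+i/2)/10)$ is a supermartingale. By the maximal inequality, with probability at least $1-\beta/2$,

$$V_i\le10\ln(2/\beta)-i/2\qquad\text{for all }i\ge0.\tag{14}$$

A round takes at most $W=16\lambda k_0\le C\ell^5\gamma^{-2}N\ln K$ comparisons. If the calibration takes $n_c$ comparisons, then at least $(n-n_c)/W-1$ rounds are complete after $n$ comparisons. Thus (14) gives (9) with cost $2W/\ln K$ and delay $n_c+W(1+20\ln(2/\beta))$.

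Finally, (10) and $\ln K\le C\ell L$ give $\gamma^{-2}\le C(s^2N+(1+s^2)\ell^2L)$. Together with Lemma 6, this yields the stated bounds. $\square$

## 4. Discussion

Section 4.1 compares Theorem 1 with what is possible on the sphere. Section 4.2 removes the requirement of global scale invariance, and Section 4.3 expresses the results in terms of efficiency.

### 4.1. Comparison with the sphere

The following lower bounds serve as a yardstick. The first is the counting argument of Teytaud and Gelly [17]. The second is a Fisher information argument of the kind introduced by Van Trees [20].

**Theorem 2.** *Consider the sphere in dimension $N\ge3$ with log-normal noise of strength $s$. Suppose that, for every $\hat x$ in a ball of radius $R$, a strategy returns after $n$ comparisons a point within $\varepsilon R$ of $\hat x$ with probability at least $1/2$. Then*
$$n\ge N\log_2\frac1\varepsilon-1\qquad\text{and}\qquad n\ge s^2(N-2)^2\ln\frac1{10\varepsilon}.$$
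*The second bound holds even if the strategy sees all $2n$ perceived fitness values.*

**Proof.** We may take the ball to be the unit ball. Once a prior distribution for $\hat x$ is fixed, we may take the strategy to be deterministic.

There are at most $2^n$ possible outputs. Under the uniform prior, the probability of success is at most $2^n\varepsilon^N$. This gives the first bound.

For the second, write $\theta$ for $\hat x$ and give it a density proportional to $(1-\|\theta\|^2)^2$ on the ball. The $i$th evaluation, at a point $y_i$ determined by the past, reveals at most $Y_i=\ln\|y_i-\theta\|+\xi_i$. Let $q_i$ be the square root of the joint density of $(\theta,Y_1,\dots,Y_i)$, and put $I_i=\int\|\nabla_\theta q_i\|^2$, integrated over all variables. Direct calculation gives $I_0=N(N+4)/2$.

The function $q_{i+1}$ is a constant multiple of
$$q_i\exp\left(-\frac{(Y_{i+1}-\ln\|y_{i+1}-\theta\|)^2}{4s^2}\right).$$
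The exponential factor, extended by zero at $\theta=y_{i+1}$, is smooth in $\theta$. So each $q_i$ is Lipschitz and compactly supported in $\theta$. Hardy's inequality states that, for such functions $q$ and every point $y$,
$$\int\frac{q^2}{\|y-\theta\|^2}\,\mathrm d\theta\le\frac4{(N-2)^2}\int\|\nabla q\|^2\,\mathrm d\theta.$$

On integrating over $Y_{i+1}$, the cross term in $\|\nabla_\theta q_{i+1}\|^2$ vanishes. Therefore
$$I_{i+1}=I_i+\frac1{4s^2}\int\frac{q_i^2}{\|y_{i+1}-\theta\|^2}\le\left(1+\frac1{s^2(N-2)^2}\right)I_i.$$
Applying Hardy's inequality once more, at the output $y$, gives
$$\frac1{2\varepsilon^2}\le\mathrm E\|y-\theta\|^{-2}\le\frac{4I_{2n}}{(N-2)^2}\le42\exp\left(\frac{2n}{s^2(N-2)^2}\right).$$
The second bound follows. $\square$

Letting $n\to\infty$ shows that any guarantee (9) that holds on this sphere, for all $\hat x$ in the ball and with probability at least $1/2$, has cost at least
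$$\max\big(N,\,s^2(N-2)^2\big)\ge\frac{N+s^2N^2}{10}.$$
Dividing (1) by this value gives the following.

**Corollary 1.** *Under log-normal noise of strength $s$, the cost in Theorem 1 exceeds the least cost attainable on the sphere by a factor of at most*
$$C\ell^7\left(1+\frac{(1+s^2)\ln\kappa}{1+s^2N}\right).$$
*This factor is polylogarithmic in $N(1+s)$ if $\kappa$ is bounded by a polynomial in $N$. The same is true if $s$ is bounded below by a positive constant and $\ln\kappa=O(N)$.*

Other shapes can be much easier than the sphere. Suppose it is known that $r$ is the maximum norm and that $r(m-\hat x)\le R$. Compare the two points at distance $2R$ from $m$ along a coordinate axis $C(1+s^2)\ln N$ times. If that coordinate of the error exceeds $R/2$ in modulus, the majority reveals its sign with high probability. A step of length $R/4$ towards the winner on every axis then reduces the bound to $3R/4$. At constant noise strength this takes $O(N\ln N)$ comparisons, whereas the cost on the sphere is of order at least $N^2$.

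### 4.2. Local convergence

The sphere is commonly regarded as a model of the vicinity of an optimum. Theorem 1 can be read in the same way.

**Corollary 2.** *In the setting of Theorem 1, let $\Psi$ be continuous. Suppose that (7) holds with a measurable function $\tilde g$ in place of $g$, where $\tilde g(y)-g(y)\to0$ as $y\to0$. Then, for all sufficiently small $R$, the conclusion of Theorem 1 holds with probability at least $1-2\beta$.*

**Proof.** Being bounded, monotone, and continuous, $\Psi$ is uniformly continuous. Comparisons under $g$ and $\tilde g$ can therefore be coupled to differ with a probability that tends to zero as both points approach $\hat x$.

The calibration makes a bounded number of comparisons. Its probes, and its displacements divided by $R$, are built from normal vectors with coefficients that are bounded whatever the outcomes. Hence there is a number $\Lambda_1$, independent of $R$, such that, except with probability $\beta/2$, all points compared lie within $\Lambda_1R$ of $\hat x$ and all probes have entries bounded by $\Lambda_1$. For small $R$, the two calibrations then coincide, except with further probability $\beta/2$.

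Likewise, there is a number $\Lambda_2$ such that, for any such schedule, all points of a round lie within $\Lambda_2\sigma$ of $m$ with probability at least $0.99$. As long as (14) has not been violated, both $\sigma$ and $\|m-\hat x\|$ are at most a fixed multiple of $R$. For small $R$, the rounds under $g$ and $\tilde g$ from such a state therefore differ with probability at most $0.04$.

Thus $V$ still falls by at least 1 with probability at least $0.9$, and it never rises by more than 3. The proof of Theorem 1 applies to the supermartingale stopped at the first violation of (14). $\square$

The function may have any number of other local minima. The corollary applies in particular to twice continuously differentiable functions with a non-degenerate minimum of value zero, under either of the two normal noise models of Section 2.2.

### 4.3. Efficiency and limitations

With $\sigma_\varepsilon^*=sN$, Theorems 1 and 2 determine the best efficiency that pairwise comparisons can guarantee over all environments of Section 2.2 with $\kappa$ polynomial in $N$. Up to logarithmic factors, it is
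$$\frac1{1+\sigma_\varepsilon^{*2}/N}.$$
The loss of efficiency in finite dimension observed in [3] is therefore unavoidable once $\sigma_\varepsilon^*$ is well above $\sqrt N$. Non-convexity and lack of smoothness add at most logarithmic factors to it.

The result has limitations. The constants are large, and the delay is a polynomial of high degree, so the strategy is not proposed for practical use. It needs upper bounds on $s$, $\kappa$, and the initial distance. Additive noise of constant strength violates (7) and is not covered. Finally, the term with $\ln\kappa$ remains in (1). For fixed $N$ and $s$, the cost bound is thus not uniform over all shapes, and we do not know whether a uniform bound of the order of the sphere's cost holds.

## 5. Conclusion

It has been shown that every continuous scale-invariant function with a unique minimum can be optimized at a linear rate from comparisons disturbed by multiplicative noise, given bounds on the noise strength, the shape parameter, and the initial distance. After a polynomial delay, the rate is at least the best one attainable on the sphere with log-normal noise of the same strength, up to factors logarithmic in the dimension, the noise strength, and the shape parameter. In that sense the noisy sphere is a worst case, and limits calculated for it indicate what can be achieved on a far larger class of functions than the convex quadratics.

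Two questions remain for future work. One is whether the dependence on the shape can be removed altogether. The other is whether a strategy that adapts its covariance matrix during the search, without a calibration phase and without signed mixtures of mutation strengths, can come close to the same guarantee.
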